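# A Sharp Threshold for Dual Bounds on Sparse PCA with Non-Oblivious Adversarial Perturbations in the Proportional Spiked Wishart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse PCA with non-oblivious adversarial perturbations (sparse PCA-NOAP) seeks the sparse direction whose variance remains largest after an adversary, who sees that direction, perturbs the samples or the features. We study how well its optimal value can be bounded from above in the spiked Wishart model, with proportional sample size, dimension and sparsity, and fixed perturbation radii. For every signal strength and all radii, we identify a threshold $\mathsf C$, given by a variational formula. A branch-and-bound tree of constant size, with semidefinite and perspective constraints at its nodes, proves any bound above $\mathsf C$. Trees in a much larger class need exponentially many leaves to prove any bound below $\mathsf C$. Under a planted-vector hardness hypothesis, which we verify for low-degree polynomials, no polynomial-time algorithm proves such a bound. Under an explicit stability condition, we also find the limit of the optimal value and the limiting coordinate distributions of the robust component. In this regime, vanilla sparse PCA retains a positive optimality gap for the above methods at every signal strength, whereas a suitable feature-wise radius closes the gap when the signal is strong.

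## 1 Introduction

He, Wang and Yang (2024) introduced sparse PCA-NOAP as a game in which the adversary moves second. Let $X\in\mathbb R^{n\times d}$ be a sample matrix and $\mathcal V_k$ the set of unit vectors with at most $k$ nonzero entries. We treat their two perturbation types together:

$$
\mathtt{val}(X):=\max_{v\in\mathcal V_k}\ \min_{E_s,E_f}\ \frac1{\sqrt n}\,\|(X+E_s+E_f)v\|_2 . \tag{1}
$$

Each row of the *sample-wise* perturbation $E_s$ has norm at most $\rho_s$. Each column of the *feature-wise* perturbation $E_f$ has norm at most $\rho_f$. The robust variance is $\mathtt{val}(X)^2$, and $v^{\tt RS}$ denotes a maximizer. Setting $\rho_s=\rho_f=0$ gives vanilla sparse PCA.

He, Wang and Yang ask whether $v^{\tt RS}$ can be computed and verified tractably, and how it changes with the radius. Their mixed-integer programs (MIPs) give upper bounds without a running-time guarantee, and their statistical theorems concern population versions of (1). They leave polynomial-time algorithms and convex relaxations with guarantees open. We address their questions for the empirical problem.

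**(Q1)** *What is the smallest upper bound on $\mathtt{val}(X)$ that can be proved efficiently, and when is it tight?*

**(Q2)** *What does $v^{\tt RS}$ look like when sampling noise does not vanish?*

**Contributions and paper organization:** All statistical statements concern the proportional spiked Wishart model of Assumption 1.

1. Section 2 gives a branch-and-bound algorithm that is valid on every input and has a dimension-free number of nodes.
2. Section 3.1 contains the main result. The algorithm reaches the threshold $\mathsf C$ to any fixed accuracy (Theorem 1). Going below $\mathsf C$ requires exponentially large branching certificates (Theorem 2). Under Hypothesis 1, it is impossible in polynomial time (Theorem 3).
3. Section 3.2 answers (Q2) under a stability condition (Theorem 4), and identifies three stages of verifiability as the feature-wise radius grows (Theorem 5).

Section 4 lists open problems, and the appendices contain the proofs.

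**Notation:** For random variables, $\|f\|:=(\mathbb Ef^2)^{1/2}$. We write $\mathrm{soft}_\rho(y):=\mathrm{sgn}(y)(|y|-\rho)_+$, with $\mathrm{sgn}(0):=1$ and $0/0:=0$. The quadratic Wasserstein distance is $W_2$, and "w.h.p." means with probability tending to one. A *dual bound* is an algorithm whose output satisfies $\mathtt{ub}(X)\ge\mathtt{val}(X)$ on every input and every run. We work with real arithmetic and count Gaussian sampling, spectral decompositions and semidefinite programs as polynomial-time steps.

### 1.1 Literature Review

**MIPs for sparse PCA.** Berk and Bertsimas (2019) and Bertsimas, Cory-Wright and Pauphilet (2022) develop exact methods. Dey, Mazumder and Wang (2022) obtain dual bounds by piecewise-linear approximation along eigenvectors of the sample covariance, and He, Wang and Yang (2024) adapt this to (1). Our algorithm combines the perspective inequality (Frangioni and Gentile, 2006) with the eigenvector disjunctions of Saxena, Bonami and Lee (2010). Removing large covariance eigenvalues in boundedly many steps follows the idea of global correlation rounding (Barak, Raghavendra and Steurer, 2011). *Here we determine the exact asymptotic power of this combination.*

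**Certification on random inputs.** Certificates for sparse singular values of pure noise are studied by d'Orsi et al. (2020) and Diakonikolas et al. (2024). The closest work is that of Bandeira, Kunisky and Wein (2020). For a Gaussian Wigner matrix without signal, they hide a feasible vector near the top of the spectrum. They conclude, conditionally, that the eigenvalue bound cannot be improved efficiently. We follow their strategy of quiet planting. *With a signal, the planted vector must have a visible mean and unequal coordinate variances, both depending on the matrix. Constructing it is our main technical step.*

**Exact asymptotics.** Montanari and Richard (2016) combine Gaussian comparison with message passing for non-negative PCA. Theorem 4 follows this pattern, using the iteration and conditioning method of Bolthausen (2014). Its stability condition is of de Almeida–Thouless type. The formula for $\mathsf C$ resembles the non-rigorous vector-spin formulas of Javanmard, Montanari and Ricci-Tersenghi (2016) for synchronization relaxations.

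## 2 Mixed-Integer Convex Programs

We start with a bilinear reformulation of the kind used by Journée et al. (2010). Let $\mathcal B$ be the set of $x=(u,v)\in\mathbb R^n\times\mathbb R^d$ with $\|u\|_2,\|v\|_2\le1$, and put

$$F(u,v):=n^{-1/2}\big(u^\top Xv-\rho_s\|u\|_1-\rho_f\|v\|_1\big).$$

**Proposition 1.** $\mathtt{val}(X)=\max\{F(u,v):(u,v)\in\mathcal B,\ \|v\|_0\le k\}$.

Replace $xx^\top$ by a matrix $Y$ with blocks $Y_{uu},Y_{uv},Y_{vv}$. This gives a compact convex set and a concave objective:

$$
\mathcal K:=\Big\{(x,Y):\ Y\succeq xx^\top,\ \ \mathrm{tr}\,Y_{uu}\le1,\ \ \mathrm{tr}\,Y_{vv}\le1,\ \ \sum_{j}\frac{v_j^2}{(Y_{vv})_{jj}}\le k\Big\},
$$

$$
\mathtt{obj}(x,Y):=n^{-1/2}\big(\langle X,Y_{uv}\rangle-\rho_s\|u\|_1-\rho_f\|v\|_1\big).
$$

### 2.1 A tree of constant size

**Algorithm 1** (parameter $\epsilon\in(0,1)$). If $\|X\|_{\rm op}>\sqrt n/\epsilon$, return $\|X\|_{\rm op}/\sqrt n$. Otherwise start from the root $\mathcal K$ and process each node as follows.

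1. Maximize $\Phi:=\mathtt{obj}+\epsilon(6-\|x\|_2^2-\|Y\|_F^2)$ over the node. Discard the node if it is empty or the maximum is negative.
2. If the maximizer satisfies $\|Y-xx^\top\|_{\rm op}\le\epsilon$, declare the node *terminal*.
3. Otherwise let $w$ be a top unit eigenvector of $Y-xx^\top$. Split $[-2,2]$ into $\lceil4/\sqrt\epsilon\rceil$ equal intervals. For each interval $[\beta,\beta']$, create a child by adding the linear constraint
$$w^\top Yw-(\beta+\beta')\,w^\top x+\beta\beta'\le0. \tag{2}$$

Return the largest optimal value of a terminal node. Denote the output by $\mathtt{ub}_\epsilon(X)$.

**Proposition 2.** *Algorithm 1 is a dual bound. Its number of nodes is bounded by a function of $\epsilon$ alone.*

### 2.2 General branching certificates

Our unconditional lower bound allows branching on support variables and on arbitrary regions of space.

**Definition 1.** A *leaf* consists of a Borel set $\Omega\subseteq\mathcal B$ and disjoint sets $J^0,J^1\subseteq[d]$. It *contains* $(x,z)\in\mathcal B\times\{0,1\}^d$ if $x\in\Omega$, $z=0$ on $J^0$, and $z=1$ on $J^1$. A *branching certificate* is a finite family of leaves that together contain every $(x,z)$ with $\mathrm{supp}(v)\subseteq\mathrm{supp}(z)$.

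The *value* of a leaf is the supremum of $\mathtt{obj}(x,Y)$ over the first and second moments $(x,Y)$ of probability distributions on $\Omega\cap\{v_{J^0}=0\}$, subject to

$$|J^1|+\sum_{j\notin J^1}\frac{v_j^2}{(Y_{vv})_{jj}}\le k. \tag{3}$$

The value of the certificate is the largest value of its leaves.

The regions may depend on $X$ in any way, and their exact moment hulls are granted for free. When Algorithm 1 builds a tree, its terminal and discarded nodes form a certificate of value at most $\mathtt{ub}_\epsilon(X)$, whose regions are intersections of slabs.

## 3 Statistical Results

**Assumption 1.** Fix $\gamma>0$, $\kappa\in(0,1]$, $\lambda,\rho_s,\rho_f\ge0$, and a finitely supported random variable $V$ with $\mathbb EV^2=1$. Let $n\to\infty$, $d=\lfloor\gamma n\rfloor$, $k=\lfloor\kappa d\rfloor$, and

$$X=\sqrt\lambda\,g\,v_*^\top+W.$$

The entries of $g$ and $W$ are standard Gaussian, those of $\sqrt d\,v_*$ are copies of $V$, and all are independent.

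A fixed $\rho_f$ corresponds to the scale $\rho\asymp\sqrt{n/k}$ studied by He, Wang and Yang.

Let $G,Z,Z'$ be standard Gaussians, independent of each other and of $V$. A *profile* consists of a function $f=f(G,Z)$, a number $s\ge0$, and functions $h=h(V,Z')$ and $t=t(V,Z')\ge0$, such that

$$\|f\|^2+s^2\le1,\qquad \|h\|^2+\|t\|^2\le1,\qquad \mathbb E\frac{h^2}{h^2+t^2}\le\kappa. \tag{4}$$

One may read $f,h$ as the rescaled coordinate means of a relaxed solution, and $s,t$ as its standard deviations. Define

$$
\begin{aligned}
\mathcal E_0&:=\sqrt\lambda\,\mathbb E[Gf]\,\mathbb E[Vh]+\|h\|\,\mathbb E[Zf]+\sqrt\gamma\,\|f\|\,\mathbb E[Z'h],\\
\mathcal E_1&:=s\big(\|t\|+\sqrt\gamma\,\mathbb Et\big),\\
\mathcal E(f,s,h,t)&:=\mathcal E_0+\mathcal E_1-\rho_s\mathbb E|f|-\sqrt\gamma\,\rho_f\,\mathbb E|h|.
\end{aligned}
$$

Our two constants are suprema over profiles:

$$\mathsf C:=\sup\mathcal E(f,s,h,t),\qquad \mathsf R:=\sup\mathcal E(f,0,h,0).$$

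Clearly $\mathsf C\ge\mathsf R$. The *trivial profile* $(0,1,0,1)$ gives $\mathsf C\ge1+\sqrt\gamma$.

### 3.1 The threshold for dual bounds

**Theorem 1.** *Under Assumption 1, for every $\eta>0$ and all sufficiently small fixed $\epsilon>0$, w.h.p. $\mathtt{ub}_\epsilon(X)\le\mathsf C+\eta$.*

**Theorem 2.** *Under Assumption 1, for every $\eta>0$ there is $c>0$ such that, w.h.p., every branching certificate with at most $e^{cn}$ leaves has value at least $\mathsf C-\eta$.*

Thus the required certificate size jumps from constant to exponential at $\mathsf C$. To cover arbitrary algorithms, we need a hardness assumption.

**Planted vector problem.** Fix $\alpha,p_0,\sigma\in(0,1/2)$, and let $m=\lfloor\alpha N\rfloor$. The tester chooses $p\in[p_0,1-p_0]^N$ and then receives $M\in\mathbb R^{N\times m}$. In the null case, $M$ is standard Gaussian. In the planted case,

$$M=M_0(I-\theta\theta^\top)+\big(\sqrt{1-\sigma^2}\,y+\sigma\zeta\big)\theta^\top,\qquad y_i=\frac{b_i-p_i}{\sqrt{p_i(1-p_i)}}.$$

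Here $M_0,\zeta$ are standard Gaussian, $\theta$ is a uniform unit vector, $b_i\sim\mathrm{Bernoulli}(p_i)$, and all are independent.

**Hypothesis 1.** For all fixed $\alpha,p_0,\sigma$, the acceptance probabilities of any randomized polynomial-time tester in the two cases differ by $o(1)$.

When all $p_i=1/2$, this is the standard problem of detecting a noisy Boolean vector in a random subspace of linear dimension (see Bandeira, Kunisky and Wein, 2020; Mao and Wein, 2021). Allowing known biases makes our hypothesis formally stronger. It has the same kind of supporting evidence.

**Proposition 3.** *There is $c=c(\alpha,p_0,\sigma)>0$ such that, uniformly in $p$, every polynomial in $M$ of degree at most $cN$ with null mean zero and null variance one has planted mean $o(1)$.*

**Theorem 3.** *Under Assumption 1 and Hypothesis 1, every polynomial-time dual bound satisfies $\mathtt{ub}(X)\ge\mathsf C-\eta$ w.h.p., for every $\eta>0$.*

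The proofs are in Appendices B.1–B.5. For the lower bounds, we sample $X$ together with an affine subspace of linear dimension on which the bilinear form is prescribed. An instance of the planted vector problem supplies a basis of that subspace. In the planted case, the subspace passes close to a feasible solution of value nearly $\mathsf C$.

### 3.2 The robust component and its verification

In this subsection we exclude ordinary PCA, that is, $(\rho_s,\rho_f,\kappa)=(0,0,1)$. For real $a,b$, define functions of unit norm by

$$f_b\propto\mathrm{soft}_{\rho_s}(bG+Z),\qquad h_a\propto\mathrm{soft}_{\rho_f}(aV+Z')\,\mathbb I(|aV+Z'|\ge q_a),$$

where $q_a\ge0$ satisfies $\mathbb P(|aV+Z'|\ge q_a)=\kappa$. Put $\pi_s:=\mathbb P(|bG+Z|>\rho_s)$ and $\pi_f:=\mathbb P(|aV+Z'|>\rho_f)$. The *stability condition* is

$$\pi_f\le\kappa\quad\text{and}\quad \pi_s\pi_f\le\|\mathrm{soft}_{\rho_s}(bG+Z)\|^2\,\|\mathrm{soft}_{\rho_f}(aV+Z')\|^2. \tag{S}$$

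Let $\mu_v$ be the empirical law of the pairs $\sqrt d\,(v_{*j},v_j)$. Let $\mathcal M$ be the set of laws of $(V,h)$ over maximizers $(f,h)$ in the definition of $\mathsf R$.

**Theorem 4.** *Under Assumption 1, with ordinary PCA excluded:*

1. *The supremum $\mathsf R$ is attained, and $\mathtt{val}(X)\le\mathsf R+o_{\mathbb P}(1)$. Every maximizer has the form $(f_b,h_a)$, with $a=\sqrt{\lambda/\gamma}\,\mathbb E[Gf_b]$ and $b=\sqrt\lambda\,\mathbb E[Vh_a]$.*
2. *If some maximizer satisfies (S), then $\mathtt{val}(X)\to\mathsf R$ and $W_2(\mu_{v^{\tt RS}},\mathcal M)\to0$ in probability.*
3. *If $\mathsf C=\mathsf R$, then every maximizer satisfies (S).*

Under (S), the robust component is therefore distributed like a soft-thresholded noisy copy of the signal.

The theorem also gives an exact criterion for verification. If $\mathsf C=\mathsf R$, Algorithm 1 is asymptotically tight as $\epsilon\downarrow0$. Otherwise a gap of at least $\mathsf C-\mathsf R-o_{\mathbb P}(1)$ remains for all branching certificates of size $e^{o(n)}$ and, under Hypothesis 1, for all polynomial-time dual bounds.

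**Theorem 5.** *Under Assumption 1, with ordinary PCA excluded, let $\kappa_0=\mathbb P(V\ne0)$ and $\pi_0=\mathbb P(|Z|>\rho_f)$.*

1. ***Cardinality stage.*** *If $\pi_0>\kappa$, then $\mathsf C>\mathsf R$ for all $\lambda$ and $\rho_s$.*

*If instead $\kappa_0+(1-\kappa_0)\pi_0\le\kappa$, then $\mathsf C=\max\{\mathsf R,1+\sqrt\gamma\}$, and the following hold.*

2. ***Verifiable stage.*** *Suppose $\mathsf R>1+\sqrt\gamma$, which holds for all large $\lambda$. Let $\hat v$ be the $v$-part of the best terminal solution, truncated to its $k$ largest entries in magnitude and normalized. For every $\eta>0$ and small enough $\epsilon$, the objective of $\hat v$ in (1) is w.h.p. at least $\mathtt{ub}_\epsilon(X)-\eta$.*
3. ***Noise stage.*** *If $\mathsf R<1+\sqrt\gamma$, which holds for all large $\rho_f$, then $\mathsf C=1+\sqrt\gamma>\mathsf R$.*

For $\kappa<1$, the first stage includes vanilla sparse PCA and all purely sample-wise problems. In the second stage, the feature-wise adversary makes the solution sparse by itself, and a near-optimal solution can be both computed and certified.

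## 4 Summary and Future Directions

In the proportional spiked Wishart model, $\mathsf C$ is the limit of what subexponential branching certificates can prove about sparse PCA-NOAP. Under Hypothesis 1, it is also the limit for polynomial-time algorithms.

Three questions remain. First, when every maximizer violates (S), we bound $\mathtt{val}(X)$ by $\mathsf R$ but do not determine its limit. Second, our bound on the number of nodes is large as a function of $\epsilon$, so a practical version needs further work. Third, it would be useful to derive Hypothesis 1 from its unbiased case.

## Appendix A. Proofs in Section 2

### A.1 Proof of Proposition 1

For a unit vector $v$, the vector $(E_s+E_f)v$ ranges over the sum of the $\ell_\infty$-ball of radius $\rho_s$ and the $\ell_2$-ball of radius $\rho_f\|v\|_1$ (He, Wang and Yang, 2024, Propositions 2 and 4). By convex duality, the inner minimum in (1) equals $(\max_{\|u\|_2=1}F(u,v))_+$.

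For $(u,v)\in\mathcal B$ with both parts nonzero,

$$F(u,v)\le\|u\|_2\|v\|_2\,F\big(u/\|u\|_2,\ v/\|v\|_2\big). \tag{5}$$

If either part vanishes then $F\le0$, and $F(0,0)=0$. The claim follows. ∎

### A.2 Proof of Proposition 2

The spectral bound is clearly valid. On $\mathcal K$ we have $\|x\|_2^2\le2$ and $\|Y\|_F\le2$, so $\mathtt{obj}\le\Phi\le\mathtt{obj}+6\epsilon$.

Let $x$ be optimal in Proposition 1. Then $(x,xx^\top)\in\mathcal K$, and it satisfies (2) whenever $w^\top x\in[\beta,\beta']$. A node containing this point has value at least $\mathtt{val}(X)\ge0$, so it is not discarded. Validity follows once we know that the tree is finite.

At the parent's maximizer, the left side of (2) equals

$$w^\top(Y-xx^\top)w+(w^\top x-\beta)(w^\top x-\beta')\ge\epsilon-\epsilon/4.$$

This affine function of $(x,Y)$ has gradient norm at most $\sqrt{17}$. Every point of every child is therefore at distance at least $\epsilon/6$ from the parent's maximizer. By strong concavity of $\Phi$, the optimal value drops by at least $\epsilon^3/36$.

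The root value is at most $\|X\|_{\rm op}/\sqrt n+6\epsilon\le7/\epsilon$. Hence the depth is at most $252\epsilon^{-4}+1$. ∎

## Appendix B. Proofs in Section 3

We use four standard facts.

**(F1) Sudakov–Fernique** (Adler and Taylor, 2007). Let $W,z,z'$ be independent and standard Gaussian. For a bounded index set and a bounded deterministic function $\psi$,

$$\mathbb E\sup\,[u^\top Wv+\psi(u,v)]\le\mathbb E\sup\,\big[\|v\|_2z^\top u+\|u\|_2z'^\top v+\psi(u,v)\big].$$

Indeed, with Euclidean norms, the increment variance on the right exceeds that on the left by

$$(\|u\|\|v\|-\|\tilde u\|\|\tilde v\|)^2+2(\|u\|\|\tilde u\|-u^\top\tilde u)(\|v\|\|\tilde v\|-v^\top\tilde v)\ge0.$$

**(F2)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/2\ell^2}$.

**(F3)** If $\Psi\in\mathbb R^{d\times q}$ is standard Gaussian, $q\le d$, and $D$ is a fixed diagonal matrix, then $\|\Psi^\top D\Psi-(\mathrm{tr}\,D)I\|_{\rm op}\le C\|D\|_{\rm op}\sqrt{qd}$ with probability at least $1-2e^{-q}$. This follows from Bernstein's inequality and a net (Vershynin, 2018).

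**(F4)** (Talagrand, 1996.) For $\nu_0=\mathcal N(0,I_m/m)$ and any law $\nu$, $W_2(\nu,\nu_0)^2\le2\,\mathrm{KL}(\nu\|\nu_0)/m$.

Also, $\|X\|_{\rm op}\le K\sqrt n$ w.h.p., where $K:=\sqrt\lambda+\sqrt\gamma+2$.

### B.1 Proof of Theorem 1

**Lemma 1.** *For every $\delta>0$ there is $\epsilon>0$ such that the following holds w.h.p. For all $0\preceq\Gamma\preceq\epsilon I_d$ with $\mathrm{tr}\,\Gamma\le1$, writing $\tau_j=\sqrt{\Gamma_{jj}}$,*

$$\|W\Gamma^{1/2}\|_F\le\sqrt n\,\|\tau\|_2+\|\tau\|_1+\delta\sqrt n.$$

*Proof.* First fix a deterministic $\tau$ with positive entries. Put $\Lambda(\tau)=\sqrt n\|\tau\|_2+\|\tau\|_1$ and $D=\mathrm{diag}(\sqrt n/\|\tau\|_2+1/\tau_j)$. By (F1), monotone convergence, and completing two squares,

$$
\begin{aligned}
\tfrac12\mathbb E\|WD^{-1/2}\|_{\rm op}^2
&=\mathbb E\sup_v\big[\|Wv\|_2-\tfrac12v^\top Dv\big]\\
&\le\mathbb E\sup_v\big[\|z\|_2\|v\|_2+z'^\top v-\tfrac12v^\top Dv\big]\\
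&\le\mathbb E\Big[\frac{\|z\|_2^2\|\tau\|_2}{2\sqrt n}+\frac12\sum_j\tau_jz_j'^2\Big]=\tfrac12\Lambda(\tau).
\end{aligned}
$$

Let $S_\tau(W)$ be the supremum of $\|W\Gamma^{1/2}\|_F$ over $0\preceq\Gamma\preceq\epsilon I$ with $\Gamma_{jj}\le\tau_j^2$ for all $j$. Each such $\Gamma$ satisfies

$$\|W\Gamma^{1/2}\|_F^2\le\|WD^{-1/2}\|_{\rm op}^2\,\mathrm{tr}(D\Gamma),\qquad \mathrm{tr}(D\Gamma)\le\Lambda(\tau).$$

Hence $\mathbb ES_\tau\le\Lambda(\tau)$. The function $S_\tau$ is $\sqrt\epsilon$-Lipschitz, so

$$\mathbb P\big(S_\tau>\Lambda(\tau)+\delta\sqrt n\big)\le e^{-\delta^2n/2\epsilon}.$$

Now round each entry of an arbitrary $\tau\ge0$ with $\|\tau\|_2\le1$ up to a positive multiple of $\delta/\sqrt d$. This increases $\Lambda$ by at most $\delta(\sqrt n+\sqrt d)$. The integer multipliers sum to at most $d(1+1/\delta)$, so there are at most $2^{d(1+1/\delta)}$ rounded vectors. For small $\epsilon$, a union bound and a rescaling of $\delta$ finish the proof. ∎

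**Lemma 2.** *Consider $(u,s,v,\tau)$ with $s,\tau\ge0$, $\|u\|_2^2+s^2\le1$, $\|v\|_2^2+\|\tau\|_2^2\le1$ and $\sum_jv_j^2/(v_j^2+\tau_j^2)\le k$. Up to $o_{\mathbb P}(1)$, the supremum of*

$$F(u,v)+s\big(\|\tau\|_2+\|\tau\|_1/\sqrt n\big)$$

*is at most:*

- *(a) $\mathsf C$;*
- *(b) $\mathsf R$, if we require $s=0$ and $\tau=0$;*
- *(c) $\mathsf R_\delta:=\sup\{\mathcal E(f,0,h,0):W_2(\mathrm{Law}(V,h),\mathcal M)\ge\delta/2\}$, if we also require $W_2(\mu_v,\mathcal M)\ge\delta$.*

*Proof.* Condition on $(g,v_*)$. By (F2), the supremum concentrates around its conditional mean. By (F1), this mean does not decrease when $u^\top Wv$ is replaced by $\|v\|_2z^\top u+\|u\|_2z'^\top v$.

The empirical law of $(g_i,z_i)$ converges in $W_2$ to the atomless law of $(G,Z)$. Hence there is a function $I=I(G,Z)$, uniformly distributed on $[n]$, such that $(g_I,z_I)$ is within $o_{\mathbb P}(1)$ of $(G,Z)$ in $L^2$. Choose $J=J(V,Z')$ likewise for the pairs $(\sqrt d\,v_{*j},z'_j)$.

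Set $f=\sqrt n\,u_I$, $h=\sqrt d\,v_J$ and $t=\sqrt d\,\tau_J$. Then (4) holds. By Cauchy–Schwarz, the replaced objective equals $\mathcal E(f,s,h,t)+o_{\mathbb P}(1)$, and $W_2(\mu_v,\mathrm{Law}(V,h))=o_{\mathbb P}(1)$. Both estimates are uniform over the feasible set.

This proves each bound for the replaced problem in probability. The positive part of its supremum has bounded second moment, so the bounds pass to conditional means. ∎

At a terminal node, let $\Sigma=Y-xx^\top$ and $\tau_j^2=(\Sigma_{vv})_{jj}$. Since $\Sigma\succeq0$,

$$\langle W,\Sigma_{uv}\rangle\le(\mathrm{tr}\,\Sigma_{uu})^{1/2}\,\|W\Sigma_{vv}^{1/2}\|_F.$$

Moreover, $|g^\top\Sigma_{uv}v_*|\le\epsilon\|g\|_2\|v_*\|_2$. By Lemma 1, for every $\delta>0$ and small enough $\epsilon$, w.h.p. all terminal solutions satisfy

$$\Phi(x,Y)\le F(u,v)+\sqrt{1-\|u\|_2^2}\,\big(\|\tau\|_2+\|\tau\|_1/\sqrt n\big)+\delta. \tag{6}$$

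Lemma 2(a) now proves Theorem 1. ∎

### B.2 Sampling $X$ together with a prescribed subspace

For $f\ne0$ and $c\in[0,1]$, let

$$\phi_f(c):=\mathbb E[f(G,Z_1)f(G,Z_2)]/\|f\|^2,$$

where $(Z_1,Z_2)$ is a standard Gaussian pair with correlation $c$, independent of $G$. Define $\phi_h$ likewise. By Hermite expansion, each is a power series with nonnegative coefficients summing to one. Call a pair of nonzero functions $(f,h)$ *stable* if $\phi_f\circ\phi_h$ has no fixed point in $[0,1)$.

**Lemma 3.** *For every profile there is one of at least the same value that is stable or trivial. If $f,h$ are nonzero, are not stable, and are not both affine in their second argument, the value can be strictly increased.*

*Proof.* If $f=0$ or $h=0$, then $\mathcal E\le1+\sqrt\gamma$, which is the value of the trivial profile.

Otherwise let $c'$ be the smallest fixed point of $\phi_f\circ\phi_h$ in $[0,1]$. Put $c=\phi_h(c')$, so that $c'=\phi_f(c)$. With a fresh Gaussian $\tilde Z$, evaluate $f$ at $(G,\sqrt c\,Z+\sqrt{1-c}\,\tilde Z)$, and evaluate $h,t$ at $(V,\sqrt{c'}Z'+\sqrt{1-c'}\,\tilde Z)$. Call the results $\tilde f,\tilde h,\tilde t$, and let $\tilde{\mathbb E}$ average over $\tilde Z$. Define

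$$\bar f=\tilde{\mathbb E}\tilde f,\quad \bar h=\tilde{\mathbb E}\tilde h,\quad s_1=\|\tilde f-\bar f\|,\quad t_1^2=\tilde{\mathbb E}(\tilde h-\bar h)^2,$$

$$\bar s^2=s^2+s_1^2,\qquad \bar t^2=\tilde{\mathbb E}\tilde t^2+t_1^2.$$

Then

$$\|\bar f\|^2=c'\|f\|^2,\quad \|\bar h\|^2=c\|h\|^2,\quad s_1^2=(1-c')\|f\|^2,\quad \|t_1\|^2=(1-c)\|h\|^2.$$

*Feasibility.* The norm constraints in (4) are unchanged. Since $\bar h^2+\bar t^2=\tilde{\mathbb E}(\tilde h^2+\tilde t^2)$, Cauchy–Schwarz gives

$$\frac{\bar h^2}{\bar h^2+\bar t^2}\le\tilde{\mathbb E}\frac{\tilde h^2}{\tilde h^2+\tilde t^2}.$$

Thus $(\bar f,\bar s,\bar h,\bar t)$ is a profile.

*Value.* The signal term is unchanged, and the penalties do not increase. We have $\mathbb E[Z\bar f]=\sqrt c\,\mathbb E[Zf]$ and $\mathbb E[Z'\bar h]=\sqrt{c'}\,\mathbb E[Z'h]$. Hence $\mathcal E_0$ decreases by

$$(1-c)\|h\|\,\mathbb E[Zf]+\sqrt\gamma\,(1-c')\|f\|\,\mathbb E[Z'h].$$

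By Cauchy–Schwarz and Jensen, $\bar s\|\bar t\|\ge s\|t\|+s_1\|t_1\|$ and $\bar s\,\mathbb E\bar t\ge s\,\mathbb Et+s_1\mathbb Et_1$. The net gain is therefore at least

$$\|t_1\|\Big(s_1-\sqrt{1-c}\,\mathbb E[Zf]\Big)+\sqrt\gamma\,s_1\Big(\mathbb Et_1-\sqrt{1-c'}\,\mathbb E[Z'h]\Big). \tag{7}$$

The subtracted terms in the brackets equal $\mathbb E[\tilde Z(\tilde f-\bar f)]$ and $\mathbb E[\tilde Z(\tilde h-\bar h)]$. Both brackets are nonnegative by Cauchy–Schwarz, applied conditionally in the second case.

If $c'<1$, then $c<1$ and $s_1,\|t_1\|>0$. In that case (7) can vanish only if $\tilde f$ and $\tilde h$ are both affine in $\tilde Z$. This gives strictness.

*Stability.* If $cc'=0$, then $\bar f=0$ or $\bar h=0$, and we pass to the trivial profile. Otherwise

$$\phi_{\bar f}(\phi_{\bar h}(x))=\phi_f(\phi_h(c'x))/c'.$$

By minimality of $c'$, this has no fixed point in $[0,1)$. ∎

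The next lemma is the usual Gaussian conditioning identity, read as a sampling procedure.

**Lemma 4.** *Let $\Xi_1,\Psi_1,\dots,\Xi_L,\Psi_L,W'$ be independent standard Gaussian matrices, independent of some initial data. Let $A_r$, with $d$ rows, depend on the initial data and the matrices listed before $\Xi_r$. Let $B_r$, with $n$ rows, depend on the initial data and those listed before $\Psi_r$. Suppose that $[A_1,\dots,A_L]$ and $[B_1,\dots,B_L]$ have orthonormal columns. Put $P_r=I-\sum_{q\le r}A_qA_q^\top$ and $Q_r=I-\sum_{q\le r}B_qB_q^\top$. Then, with matching block sizes,*

$$\sum_{r=1}^L\big(Q_{r-1}\Xi_rA_r^\top+B_r\Psi_r^\top P_r\big)+Q_LW'P_L \tag{8}$$

*is a standard Gaussian $n\times d$ matrix, independent of the initial data.*

*Proof.* Given everything before $\Psi_r$, the matrix $B_r\Psi_r^\top P_r+Q_rW'P_r$ has the law of $Q_{r-1}W'P_r$. Given everything before $\Xi_r$, the matrix $Q_{r-1}\Xi_rA_r^\top+Q_{r-1}W'P_r$ has the law of $Q_{r-1}W'P_{r-1}$. Apply these identities for $r=L,\dots,1$. ∎

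If the blocks have at most $m$ columns, deleting $Q_{r-1}$ and $P_r$ from a summand of (8) changes it by $O_{\mathbb P}(\sqrt{Lm})$ in operator norm. Each change is an independent projection, of rank at most $Lm$, of a Gaussian block.

**Lemma 5.** *Let $f,h\ne0$ be square integrable, and fix $L\ge1$. Set $c_1=0$ and $c_{r+1}=\phi_f(\phi_h(c_r))$. One can sample $X$ under Assumption 1 as $X=X_1+QW'P$, with the following properties.*

- *The matrix $X_1$ has rank at most $2L+1$ and w.h.p. has norm $O(\sqrt n)$. The orthogonal projections $P,Q$ have corank at most $L$.*
- *For standard Gaussian vectors $z,z'$ independent of $(g,v_*)$, the vectors $\bar u_i=f(g_i,z_i)/\sqrt n$ and $\bar v_j=h(\sqrt d\,v_{*j},z'_j)/\sqrt d$ satisfy $Q\bar u=0$ and $P\bar v=0$.*
- *The matrix $W'$ is standard Gaussian and independent of all these objects.*
- *In probability, $\bar u^\top X\bar v/\sqrt n\to\mathcal E_0-(1-c_L)\sqrt\gamma\,\|f\|\,\mathbb E[Z'h]$.*

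*If $(f,h)$ is stable, then $c_L\to1$ as $L\to\infty$.*

*Proof.* Take independent scalar Gaussians $\xi_1,\dots,\xi_L$ and $\psi_0,\dots,\psi_L$. Starting from $Z'_1=\psi_0$, define

$$H_r=h(V,Z'_r),\qquad Z_r=\frac1{\|h\|}\sum_{q=1}^r\mathbb E[H_r\hat H_q]\,\xi_q,$$

$$F_r=f(G,Z_r),\qquad Z'_{r+1}=\frac1{\|f\|}\sum_{q=1}^r\mathbb E[F_r\hat F_q]\,\psi_q.$$

Hats denote Gram–Schmidt orthonormalization in $L^2$, with value zero at linearly dependent steps. Inductively, all $Z_r,Z'_r$ are standard Gaussians independent of $(G,V)$. Moreover,

$$\mathbb E[Z_rZ_{r+1}]=\phi_h(\mathbb E[Z'_rZ'_{r+1}]),\qquad \mathbb E[Z'_{r+1}Z'_{r+2}]=\phi_f(\mathbb E[Z_rZ_{r+1}]).$$

Thus $\mathbb E[Z'_rZ'_{r+1}]=c_r$. This sequence increases to the smallest fixed point of $\phi_f\circ\phi_h$.

Take $n$ independent copies of $(G,\xi_1,\dots,\xi_L)$ and $d$ independent copies of $(V,\psi_0,\dots,\psi_L)$. They form the vectors $g,\Xi_r$ and $\sqrt d\,v_*,\Psi_r$. Obtain $A_r$ and $B_r$ by orthonormalizing the vectors of copies of $H_r$ and $F_r$, respectively. Skip the steps that are dependent in $L^2$. If another step degenerates, which has vanishing probability, use any admissible unit vector.

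Define $W$ by (8), put $P=P_L$ and $Q=Q_L$, and let $z,z'$ be the copies of $Z_L,Z'_L$. The first three properties follow from Lemma 4. By the law of large numbers,

$$
\begin{aligned}
\frac{\bar u^\top W\bar v}{\sqrt n}
&\to\sum_{r=1}^L\Big(\mathbb E[F_L\xi_r]\,\mathbb E[H_L\hat H_r]+\sqrt\gamma\,\mathbb E[F_L\hat F_r]\,\mathbb E[H_L\psi_r]\Big)\\
&=\|h\|\,\mathbb E[F_LZ_L]+\sqrt\gamma\,\|f\|\,\mathbb E[H_LZ'_{L+1}].
\end{aligned}
$$

Finally, $\mathbb E[H_LZ'_{L+1}]=c_L\mathbb E[Z'h]$, and the signal contributes $\sqrt\lambda\,\mathbb E[Gf]\,\mathbb E[Vh]$. ∎

**Lemma 6.** *For every $\eta>0$ there are a constant $\alpha\in(0,1/2)$ and a profile of finite step functions, with $t>0$, strict inequalities in (4), and $\mathcal E\ge\mathsf C-\eta$, that admit the following polynomial-time procedure.*

*Stage 1 draws $g,v_*,\bar u,\bar v,\tau$. The entries of $\sqrt n\,\bar u$ are independent copies of $f$, and the pairs $\sqrt d\,(\bar v_j,\tau_j)$ are independent copies of $(h,t)$.*

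*Stage 2 receives $M\in\mathbb R^{(n+d)\times m}$, where $m=\lfloor\alpha(n+d)\rfloor$, and outputs $X$. Write $M_u,M_v$ for its row blocks, and put $U=sM_u/\sqrt n$ and $T=\mathrm{diag}(\tau)M_v$.*

*If $M$ is standard Gaussian and independent of Stage 1, then $X$ has exactly the law in Assumption 1, and w.h.p.*

$$\|X\|_{\rm op}\le K\sqrt n,\qquad \Big\|\frac1{\sqrt n}[\bar u,U]^\top X\,[\bar v,T]-\begin{pmatrix}\mathcal E_0&0\\0&\mathcal E_1I_m\end{pmatrix}\Big\|_{\rm op}\le\eta. \tag{9}$$

*Proof.* **Step 1: the profile.** By Lemma 3, choose a stable or trivial profile of value at least $\mathsf C-\eta/2$. Fix $L$ with $\sqrt\gamma/L<\eta/4$ and, in the stable case, $\sqrt\gamma(1-c_L)<\eta/4$.

For small $\delta>0$, replace $t$ by $t+\delta$ and multiply all four components by $1-2\delta$. This makes (4) strict. Then approximate $f,h,t$ in $L^2$ by finite step functions, keeping $t$ bounded away from zero. The quantities $\mathcal E$, $c_L$ and those in (4) are continuous under this approximation, so all required inequalities persist.

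**Step 2: Stage 1.** Sample everything in Lemma 5 except $W'$, and set $\tau_j=t(\sqrt d\,v_{*j},z'_j)/\sqrt d$. If $f=h=0$, use $X_1=\sqrt\lambda\,gv_*^\top$ and identity projections instead.

**Step 3: Stage 2.** We now construct $W'$, reusing the block notation of Lemma 4. Draw fresh standard Gaussian blocks $\Xi_1,\dots,\Xi_L$ and $\Psi_0,\dots,\Psi_L$, each with $m$ columns, conditioned on

$$L^{-1/2}\sum_{r=1}^L\Xi_r=M_u,\qquad L^{-1/2}\sum_{r=0}^{L-1}\Psi_r=M_v.$$

When $M$ is standard Gaussian, these blocks are independent standard Gaussians.

Let $D=\sqrt d\,\mathrm{diag}(\tau)$. Take $A_r$ to be the orthonormal polar factor of $P_{r-1}D\Psi_{r-1}$, and $B_r$ that of $Q_{r-1}\Xi_r$. Define $W'$ by (8), with a fresh Gaussian matrix in the last term. Output $X=X_1+QW'P$, with $P,Q$ from Stage 1. By Lemma 4, $W'$ is standard Gaussian and independent of Stage 1, so $X$ has the required law.

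**Step 4: the estimate.** Write $\approx$ for equality w.h.p. up to $O(\sqrt\alpha)+o(1)$ in operator norm. The constants may depend on $\gamma$, $\lambda$, $L$ and the profile, but not on $\alpha$. By (F3),

$$\frac{\Xi_q^\top\Xi_r}n\approx\mathbb I(q=r)\,I,\qquad \frac{\Psi_q^\top D^i\Psi_r}d\approx\mathbb I(q=r)\,\mathbb E[t^i]\,I\quad(i=1,2).$$

Induction on $r$ gives $A_r\approx D\Psi_{r-1}/(\sqrt d\,\|t\|)$ and $B_r\approx\Xi_r/\sqrt n$. Consequently,

$$\frac{U^\top\Xi_r}{\sqrt n}\approx U^\top B_r\approx\frac s{\sqrt L}I,\qquad A_r^\top T\approx\frac{\|t\|}{\sqrt L}I,\qquad \frac{\Psi_r^\top T}{\sqrt n}\approx\mathbb I(r<L)\frac{\sqrt\gamma\,\mathbb Et}{\sqrt L}I.$$

The columns of $T$ lie in the span of the $A_r$, so the last term of (8) annihilates $T$. Summing the other terms gives

$$n^{-1/2}\,U^\top W'T\approx s\big(\|t\|+(1-1/L)\sqrt\gamma\,\mathbb Et\big)I.$$

Since $M$ is independent of Stage 1, the projection of $U$ or $T$ onto any bounded-dimensional subspace determined by Stage 1 is $\approx0$. Hence $QU\approx U$, $PT\approx T$, $U^\top X_1/\sqrt n\approx0$ and $X_1T/\sqrt n\approx0$.

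Together with $Q\bar u=0$ and $P\bar v=0$, this shows that the off-diagonal blocks in (9) are $\approx0$ and that $U^\top XT/\sqrt n\approx U^\top W'T/\sqrt n$. Lemma 5 handles the upper-left entry. Choosing $\alpha$ small proves (9). ∎

### B.3 Proof of Theorem 2

Generate $X$ by Lemma 6 with Gaussian $M$, and fix the outcome. Draw $\theta\sim\mathcal N(0,I_m/m)$ and put

$$\tilde x=(\tilde u,\tilde v)=(\bar u+U\theta,\ \bar v+T\theta).$$

Independently, draw $z\in\{0,1\}^d$ with independent entries and $\mathbb P(z_j=0)=\delta^2$. Obtain $x$ from $\tilde x$ by setting $v_j=0$ wherever $z_j=0$.

Let $\mathcal T$ be the event that

$$\tilde x\in\mathcal B,\qquad \tilde u^\top X\tilde v/\sqrt n\ge\mathcal E_0+\mathcal E_1-3\eta,\qquad \|x-\tilde x\|_2\le2\delta.$$

W.h.p. over the fixed outcome, $\mathcal T$ has probability at least $1/2$. Indeed, the first two conditions hold with probability $1-o(1)$, by strictness in (4) and by (9). Given them, the third holds with probability at least $3/4$, by Markov's inequality. Also w.h.p., $U$ and $T$ have bounded operator norms, and every row of $M$ has squared norm $(1+o(1))m$.

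Take any certificate with at most $e^{cn}$ leaves. For some leaf, the event that $\mathcal T$ holds and the leaf contains $(x,z)$ has probability at least $e^{-2cn}$. Let $\nu$ be the law of $x$ conditioned on this event. It is a distribution on $\Omega\cap\{v_{J^0}=0\}$.

Since $(1-\delta^2)^{|J^1|}\ge e^{-2cn}$, we have $|J^1|\le2cn/\delta^2$. The conditional law of $\theta$ has relative entropy at most $2cn$. By (F4), for small enough $c$,

$$|J^1|\le\delta d,\qquad W_2(\nu,\mathrm{Law}(\tilde x))\le3\delta.$$

The vector of all coordinate means and standard deviations is a 1-Lipschitz function of a law in $W_2$. Under $\nu$, the means of $(u,v)$ and the standard deviations of $v$ are thus jointly within Euclidean distance $4\delta$ of $(\bar u,\bar v,\tau)$.

Moving a point $(a,b)\ne0$ by distance $r$ changes $a^2/(a^2+b^2)$ by at most $r/\sqrt{a^2+b^2}$. So the left side of (3), evaluated at the moments of $\nu$, is at most

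$$\delta d+\sum_j\frac{\bar v_j^2}{\bar v_j^2+\tau_j^2}+\frac{4\delta d}{\min t}.$$

For small $\delta$ this is w.h.p. below $k$, by strictness in (4). On $\mathcal T$, the normalized bilinear term is at least $\mathcal E_0+\mathcal E_1-3\eta-2K\delta$. The penalties at the mean of $\nu$ are within $O(\delta)+o(1)$ of those in $\mathcal E$.

For small $\delta$, the leaf therefore has value at least $\mathsf C-5\eta$. Rescale $\eta$. ∎

### B.4 Proof of Theorem 3

We build a tester with $N=n+d$. First run Stage 1 of Lemma 6. For each of the $N$ coordinates, let $(\mu_i,\omega_i)$ be the corresponding pair $(\bar u_i,s/\sqrt n)$ or $(\bar v_j,\tau_j)$. Write

$$|\mu_i|=r_i\sin\vartheta_i,\qquad \omega_i=r_i\cos\vartheta_i,\qquad \vartheta_i\in[0,\pi/2].$$

Let $\tilde\vartheta_i$ be the point of $[\delta,\pi/2-\delta]$ nearest to $\vartheta_i$. Choose $p_i=\sin^2\tilde\vartheta_i$, and use the parameters $p_0=\sin^2\delta$ and $\sigma=\delta$.

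On receiving $M$, multiply its $i$-th row by $\mathrm{sgn}(\mu_i)$ and run Stage 2. Accept exactly when (9) holds and $\mathtt{ub}(X)<\mathsf C-4\eta$. All of this takes polynomial time.

**Null case.** By Lemma 6, the acceptance probability is $\mathbb P(\mathtt{ub}(X)<\mathsf C-4\eta)-o(1)$, with $X$ distributed as in Assumption 1.

**Planted case.** Put $x=(u,v)=(\bar u+U\theta,\bar v+T\theta)$, where $\theta$ is the hidden unit vector. Whenever (9) holds,

$$u^\top Xv/\sqrt n\ge\mathcal E_0+\mathcal E_1-2\eta.$$

W.h.p., $x$ is within distance $O(\delta)$ of its noiseless version $x^\circ$, where $x_i^\circ=\mathrm{sgn}(\mu_i)(|\mu_i|+\omega_iy_i)$. We have $y_i=\cot\tilde\vartheta_i$ if $b_i=1$, and $y_i=-\tan\tilde\vartheta_i$ if $b_i=0$. Thus

$$|x_i^\circ|=\begin{cases}r_i\cos(\vartheta_i-\tilde\vartheta_i)/\sin\tilde\vartheta_i,&b_i=1,\\ r_i\,|\sin(\vartheta_i-\tilde\vartheta_i)|/\cos\tilde\vartheta_i,&b_i=0.\end{cases}$$

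Set $\hat x_i=b_ix_i^\circ$. Taking expectations over $b_i$ gives

$$\mathbb E(\hat x_i-x_i^\circ)^2\le\delta^2r_i^2,\qquad \mathbb E\hat x_i^2\le r_i^2,$$

$$\mathbb E|\hat x_i|\le|\mu_i|+\delta r_i,\qquad \mathbb P(\hat x_i\ne0)\le\sin^2\vartheta_i+\delta^2.$$

By the law of large numbers and strictness in (4), for small $\delta$ the vector $\hat x$ is w.h.p. feasible in Proposition 1. It lies within $O(\delta)$ of $x$, and its penalties exceed those in $\mathcal E$ by at most $O(\delta)$.

Outside an event of vanishing probability, (9) therefore implies

$$\mathtt{ub}(X)\ge\mathtt{val}(X)\ge\mathcal E-2\eta-O(\delta)\ge\mathsf C-4\eta.$$

So the planted acceptance probability is $o(1)$. By Hypothesis 1, the null acceptance probability is also $o(1)$. Rescale $\eta$. ∎

### B.5 Proof of Proposition 3

Let $\nu_i(j)$ be the expectation of the $j$-th orthonormal Hermite polynomial at $\sqrt{1-\sigma^2}\,y_i+\sigma\zeta_i$. Then $\nu_i(0)=1$ and $\nu_i(1)=\nu_i(2)=0$.

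The sum $\sum_{j\ge3}\nu_i(j)^2$ is the $\chi^2$-divergence from $\mathcal N(0,1)$ of a mixture of Gaussians with variance $\sigma^2<1$ and bounded means. It is at most a constant $\chi=\chi(p_0,\sigma)$.

Let $\theta'$ be an independent copy of $\theta$. By Hermite orthogonality, the degree-$j$ component of the likelihood ratio has squared norm

$$\mathbb E\langle\theta,\theta'\rangle^j\sum_{j_1+\dots+j_N=j}\ \prod_i\nu_i(j_i)^2.$$

The first factor is at most $(j/m)^{j/2}$. For every $x\in(0,1]$, the second is at most $x^{-j}(1+\chi x^3)^N$. Taking $x=(j/N)^{1/3}$ bounds the product by

$$\Big(e^\chi\sqrt{N/m}\,(j/N)^{1/6}\Big)^j.$$

For small $c$ and $1\le j\le cN$, this is at most $2^{-j}$. It tends to zero for each fixed $j$. The sum over these degrees is therefore $o(1)$, and Cauchy–Schwarz finishes the proof. ∎

### B.6 Proof of Theorem 4

**Step 1: maximizers.** The pair $(f_0,h_0)$ has positive value, so $\mathsf R>0$. By the scaling in (5), both norms tend to one along any maximizing sequence, and we may normalize them. Pass to a subsequence along which $\sqrt{\lambda/\gamma}\,\mathbb E[Gf]\to a$ and $\sqrt\lambda\,\mathbb E[Vh]\to b$.

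Along this subsequence, $h$ must asymptotically maximize $\mathbb E[yh-\rho_f|h|]$, where $y=aV+Z'$, among unit functions with $\mathbb P(h\ne0)\le\kappa$. With $S=\mathrm{soft}_{\rho_f}(y)$,

$$\mathbb E[yh-\rho_f|h|]\le\mathbb E[Sh]\le\|S\,\mathbb I(h\ne0)\|\le\|S\,\mathbb I(|y|\ge q_a)\|,$$

and $h_a$ attains equality. Since $y$ is atomless, near equality in the last step forces $S\,\mathbb I(h\ne0)\to S\,\mathbb I(|y|\ge q_a)$ in $L^2$. Near equality in Cauchy–Schwarz then gives $h\to h_a$. In the same way, $f\to f_b$.

Thus every maximizing sequence has a subsequence converging in $L^2$ to a maximizer of the stated form. With Lemma 2(b), this proves part 1. It also shows that

$$\mathsf R_\delta<\mathsf R\quad\text{for every }\delta>0. \tag{10}$$

**Step 2: (S) is equivalent to stability.** Since ordinary PCA is excluded, $f_b$ and $h_a$ are not both affine in their second argument. The function $\phi=\phi_{f_b}\circ\phi_{h_a}$ is therefore not the identity. It is convex, analytic on $[0,1)$, and satisfies $\phi(0)\ge0$ and $\phi(1)=1$. So it has no fixed point in $[0,1)$ exactly when $\phi'(1^-)\le1$.

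By Hermite expansion,

$$\phi'(1^-)=\mathbb E(\partial_Zf_b)^2\ \mathbb E(\partial_{Z'}h_a)^2,$$

where the second factor is infinite if $h_a$ has a jump. The first factor is positive, and a jump occurs exactly when $\pi_f>\kappa$. Otherwise the product equals

$$\frac{\pi_s\pi_f}{\|\mathrm{soft}_{\rho_s}(bG+Z)\|^2\,\|\mathrm{soft}_{\rho_f}(aV+Z')\|^2}.$$

This proves the equivalence. Part 3 now follows from the strict inequality in Lemma 3.

**Step 3: convergence.** Apply Lemma 5 to a stable maximizer. The norms of $\bar u,\bar v$ tend to one, and $\|\bar v\|_0\le k+o_{\mathbb P}(d)$. Deleting the smallest surplus entries and normalizing changes $F$ by $o_{\mathbb P}(1)$. Taking $L$ large gives $\mathtt{val}(X)\ge\mathsf R-\eta$ w.h.p. for every $\eta>0$.

Hence $\mathtt{val}(X)\to\mathsf R$. Lemma 2(c) and (10) then give $W_2(\mu_{v^{\tt RS}},\mathcal M)\to0$. ∎

### B.7 Proof of Theorem 5

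**Cardinality stage.** Shifting a centered Gaussian can only increase the probability that its absolute value exceeds $\rho_f$. So for every $a$,

$$\pi_0\le\pi_f\le\kappa_0+(1-\kappa_0)\pi_0.$$

If $\pi_0>\kappa$, then (S) always fails, and Theorem 4(3) gives $\mathsf C>\mathsf R$.

**The formula for $\mathsf C$.** Now suppose $\kappa_0+(1-\kappa_0)\pi_0\le\kappa$. Then the indicator in $h_a$ has no effect, so $\mathsf R$ and $\mathcal M$ are the same as for $\kappa=1$. By scaling, every profile satisfies

$$\mathcal E\le\|f\|\|h\|\,\mathsf R+s\|t\|\,(1+\sqrt\gamma)\le\max\{\mathsf R,1+\sqrt\gamma\},$$

because $\|f\|\|h\|+s\|t\|\le1$. The reverse inequality for $\mathsf C$ was noted in Section 3.

**Verifiable stage.** The choice $f=G$, $h=V$ gives $\mathsf R\ge\sqrt\lambda-\rho_s-\sqrt\gamma\,\rho_f$. Thus $\mathsf R>1+\sqrt\gamma$ for large $\lambda$.

Whenever $\mathsf R>1+\sqrt\gamma$, we have $\mathsf C=\mathsf R$, so $\mathtt{val}(X)\to\mathsf R$ by Theorem 4. Let $(u,v)$ be the best terminal solution. By (6) and $\|\tau\|_1\le\sqrt d\,\|\tau\|_2$,

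$$\mathtt{val}(X)\le F(u,v)+(1+\sqrt\gamma)\sqrt{(1-\|u\|_2^2)(1-\|v\|_2^2)}+\delta.$$

For small $\delta$, both $u$ and $v$ are therefore nonzero w.h.p. Let $u',v'$ be their normalizations. By (5), the right side is at most $\max\{F(u',v'),1+\sqrt\gamma\}+\delta$. Hence $F(u',v')\ge\mathsf R-2\delta$ w.h.p.

Apply Lemma 2(c) and (10) with $\kappa=1$. As $\delta\downarrow0$, the law $\mu_{v'}$ becomes arbitrarily close to $\mathcal M$. Every law in $\mathcal M$ has $\mathbb P(h\ne0)\le\kappa$, so $\|\hat v-v'\|_2$ becomes arbitrarily small. The function $F$ is w.h.p. Lipschitz on $\mathcal B$ with a bounded constant. Together with Theorem 1, this gives $F(u',\hat v)\ge\mathtt{ub}_\epsilon(X)-\eta$.

**Noise stage.** For unit $f,h$, Cauchy–Schwarz gives

$$\mathcal E(f,0,h,0)\le1+\big\|\big(\sqrt\lambda\,|V|+\sqrt\gamma\,(|Z'|-\rho_f)\big)_+\big\|.$$

The right side tends to $1$ as $\rho_f\to\infty$. Hence $\mathsf R<1+\sqrt\gamma=\mathsf C$ for all large $\rho_f$. ∎
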